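\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathcal N}
\newcommand{\CA}{\mathcal A}
\newcommand{\CD}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf A short proof of the detection boundary\\ in sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ingster, Tsybakov and Verzelen on the
detection boundary in sparse linear regression, including the sharp constant.
The lower bound rests on one elementary inequality: after a mild reweighting,
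the second moment of the likelihood ratio is at most its value in the Gaussian
sequence model. The design only needs independent isotropic rows whose entries
have bounded fourth moments. The higher moment assumptions of the original
theorem, and the restrictions on the growth of the dimension that accompany
them, are not needed. We also give short proofs of the matching upper bounds
and of the boundary under unknown variance.
\end{abstract}

\section{Introduction}

Suppose that we observe $Z=(X,Y)$, where
\begin{equation}\label{model}
Y_i=\sum_{j=1}^p\theta_jX_{ij}+\xi_i,\qquad i=1,\dots,n.
\end{equation}
The noise $\xi\sim\CN(0,\sigma^2I_n)$ is independent of the matrix $X$. The
rows of $X$ are independent, and its entries have a common law with mean $0$
and variance $1$. We want to test $\theta=0$ against
$$
\theta\in\Theta_k(r)=\{\theta\in\R^p:\ \theta\text{ has at most $k$ nonzero
coordinates},\ \|\theta\|\ge r\},
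$$
when $n,p\to\infty$ and $k=\lfloor p^{1-\beta}\rfloor$ for a fixed
$\beta\in(0,1)$.

Ingster, Tsybakov and Verzelen \cite{ITV} found the smallest $r$ for which this
can be done. For $\sigma=1$ and a standard Gaussian design, it is of order
\begin{equation}\label{rates}
\frac{p^{1/4}}{\sqrt n}\wedge n^{-1/4}\quad(\beta\le1/2),\qquad
\sqrt{\frac{k\log p}{n}}\wedge n^{-1/4}\quad(\beta>1/2).
\end{equation}
If $\beta>1/2$ and $k\log p=o(\sqrt n)$, the transition occurs exactly at
\begin{equation}\label{sharp}
r=\varphi(\beta)\sqrt{\frac{k\log p}{n}},\qquad
\varphi(\beta)=\begin{cases}\sqrt{2\beta-1},&1/2<\beta\le3/4,\\
\sqrt2\,(1-\sqrt{1-\beta}),&3/4<\beta<1.\end{cases}
\end{equation}
This constant was already known in the Gaussian sequence model \cite{I97,DJ}.

The main part of the result is the lower bound, Theorem 4.1 of \cite{ITV},
which allows non-Gaussian designs with dependent columns. The original proof
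fixes $X$ and splits the likelihood into a product over coordinates and an
interaction term. The interaction is then estimated under a truncated posterior
measure. This leads to sums over pairs, triples and quadruples of columns, and
to expansions of the tails of correlated Gaussian vectors. The product needs a
separate covariance calculation.

We avoid all of these steps by averaging over $X$ one row at a time. Below the
boundary we have $nr^4\to0$, so with high probability every coordinate of
$X\theta$ lies in $[-1,1]$. On that event, the inequality $e^w\le1+w+w^2$
reduces the second moment to that of the sequence model (Lemma \ref{key}). This
alone proves the lower bound for $\beta\le3/4$. For $\beta>3/4$ we add the usual
truncation at $\sqrt{2\log p}$, which costs two one-dimensional Gaussian tail
bounds. In the upper bound, an exact representation of $X^TY/\|Y\|$ and a
counting argument replace the deviation estimates and the extremal problem of
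\cite{ITV}.

The closest earlier argument is that of Carpentier, Collier, Comminges,
Tsybakov and Wang \cite{CCCTW}. They also average over the design in the second
moment and compare with the sequence model. They assume subgaussian rows and
obtain the rate, but not the constant. Arias-Castro, Cand\`es and Plan
\cite{ACP} obtain the constant under coherence conditions on the design.
Mukherjee and Sen \cite{MS} find finer asymptotics of the risk for subgaussian
rows when $n$ is much larger than $p$. None of these results contains Theorem
4.1 of \cite{ITV}. What we add is the weight in Lemma \ref{key}, which makes
four moments enough, and the observation that the gain from truncation is
uniform in $X$ and so factors out of the average over the design.

The other devices are borrowed. The truncated second moment method goes back to
Ingster \cite{I97}. Truncation events that depend on the signal are used in
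\cite{BI}, and events that involve the design in \cite{RXZ}. A truncation at
$\sqrt{2\log p}$ together with a near-isometry event appears in the proof of
\cite{ITV} for unknown variance. The block prior is a standard construction.
The tests are those of \cite{ITV}, and the threshold at which we evaluate the
Higher Criticism comes from \cite{DJ}. Removing a rank-one correlation by
adding independent noise is a device also used in \cite{KG}.

\medskip
We write $X_j$ for the $j$th column of $X$, $X^{(i)}$ for its $i$th row, and
$X_S$ for the submatrix with columns in $S$. The Euclidean scalar product and
norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The operator and Frobenius norms are
$\|\cdot\|_{op}$ and $\|\cdot\|_F$. The laws of $Z$, of $X$, and of $Y$ given
$X$ are $P_\theta$, $P_X$ and $P_\theta^X$. The standard normal distribution
function is $\Phi$. Results of \cite{ITV} are numbered as in its arXiv version.

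\section{Detection problem}

Except in the results on unknown variance, we take $\sigma=1$. The errors of a
test $\psi(Z)\in[0,1]$ against an alternative $\Theta$ are
$$
\alpha(\psi)=E_0\psi,\qquad
\beta(\psi,\Theta)=\sup_{\theta\in\Theta}E_\theta(1-\psi).
$$
The minimax total error is
$$
\gamma(r)=\inf_\psi\,\{\alpha(\psi)+\beta(\psi,\Theta_k(r))\}\in[0,1].
$$
Detection is possible if $\gamma(r)\to0$ and impossible if $\gamma(r)\to1$. The
radius $r$ may depend on $n$ and $p$, and we define $x_{np}$ by
$$
r=x_{np}\sqrt{k\log(p)/n}.
$$

\section{Assumptions on $X$}

Conditions {\bf A1}--{\bf A3} are those of \cite{ITV}. Condition {\bf B} is our
only moment assumption.

\medskip
\noindent{\bf A1.} $EX_{ij}X_{il}=0$ for all $i$ and all $j\ne l$.

\noindent{\bf A2.} All entries of $X$ are independent.

\noindent{\bf A3.} All entries of $X$ are independent $\CN(0,1)$ variables.

\noindent{\bf B.} $EX_{ij}^4\le K$, where $K$ does not depend on $n,p$.
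\medskip

The lower bound of \cite{ITV} assumes {\bf A1}, the condition
$\max_{j<l}E(X_{ij}X_{il})^4=O(1)$, called {\bf B1}, and one of two further
conditions on the products $X_{ij}X_{il}$, $j\le l$. Condition {\bf B2} asks
for bounded exponential moments and $\log^3p=o(n)$. Condition {\bf B3} asks for
bounded $m$th moments and $p^{4/m}\log^2p=o(n)$. Taking $j=l$ shows that
{\bf B} follows from {\bf B2}, and from {\bf B3} with $m\ge2$. It is also used
explicitly in Section 7.2 of \cite{ITV}.

\begin{remark}
The proof in \cite{ITV} takes $m>2$, but the case $m=1$ causes no loss here
either. If the common law of the entries is fixed, {\bf B1} alone implies
{\bf B}. Indeed, for $V_j=X_{1j}^4\wedge M$,
$$
(EV_1)^2\le E\Big(\frac1p\sum_jV_j\Big)^2
\le\max_{j<l}E(X_{1j}X_{1l})^4+\frac{M^2}p,
$$
and we let $p\to\infty$ and then $M\to\infty$.

If the law may vary and $m=1$, the lower bound is false in general. Take
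$n\ge p^5$, at most one nonzero entry in each row, and $X_{ij}=\pm\sqrt n$ with
probability $1/(2n)$ each. The columns are orthogonal and $\|X_j\|^2/n$ is
binomial $(n,1/n)$. For any constant $x_{np}>0$, the test that rejects when
some $|(X_j,Y)|$ exceeds $\|X_j\|\sqrt{3\log p}$ then has vanishing level and
power bounded away from zero.
\end{remark}

\section{Main results}

\subsection{Detection boundary under known variance}

\subsubsection{Lower bounds}

\begin{theorem}\label{TL}
Assume {\bf A1}, {\bf B} and $r^2=o(n^{-1/2})$. Suppose that either
\begin{itemize}
\item[(a)] $\beta\le1/2$ and $r^2=o(\sqrt p/n)$, or
\item[(b)] $\beta>1/2$ and $\limsup x_{np}<\varphi(\beta)$.
\end{itemize}
Then $\gamma(r)\to1$.
\end{theorem}

By Section 3, this contains Theorem 4.1 of \cite{ITV}. Our proof uses the
randomness of the rows, so it does not address the variant for deterministic
matrices mentioned in Remark 4.1 there.

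\subsubsection{Upper bounds}

Put $W_i=Y_iX^{(i)}\in\R^p$ and
$$
t_0=\frac1{\sqrt{2n}}\sum_{i=1}^n(Y_i^2-1),\qquad
t_1=\Big(p\binom n2\Big)^{-1/2}\sum_{i<l}(W_i,W_l).
$$
For $\alpha\in(0,1)$, let $\psi_\alpha^0$ and $\psi_\alpha^1$ reject when
$t_0$, respectively $t_1$, exceeds $\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{TU}
Assume {\bf A2} and {\bf B}. Both tests have type I error $\alpha+o(1)$.
\begin{itemize}
\item[(i)] If $nr^4\to\infty$, then $\beta(\psi^0_\alpha,\Theta_p(r))\to0$.
\item[(ii)] If $p=o(n^2)$ and $nr^2/\sqrt p\to\infty$, then
$\beta(\psi^1_\alpha,\Theta_p(r))\to0$.
\end{itemize}
Both errors tend to zero if the threshold is replaced by $T_{np}\to\infty$ with
$\limsup T_{np}/(r^2\sqrt{n/2})<1$ in case (i), or
$\limsup T_{np}\sqrt{2p}/(nr^2)<1$ in case (ii).
\end{theorem}

(Theorem 4.2 of \cite{ITV} has $\sqrt n$ in place of $\sqrt{n/2}$ in the
condition on $T_{np}$. The proof below shows that $t_0$ concentrates at
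$\|\theta\|^2\sqrt{n/2}$, so the factor is needed.)

Next put $y=X^TY/\|Y\|$ and $q_j=2\Phi(-|y_j|)$, and let
$q_{(1)}\le\dots\le q_{(p)}$ be the ordered $q_j$. Fix $c_0>0$. The Higher
Criticism test $\psi^{HC}$ rejects when
$$
t_{HC}=\max_{j:\,q_{(j)}\le1/2}\frac{j-pq_{(j)}}{\sqrt{pq_{(j)}(1-q_{(j)})}}
>(1+c_0)\sqrt{2\log\log p}.
$$

\begin{theorem}\label{THC}
Assume {\bf A3}. Then $\alpha(\psi^{HC})\to0$. If $\beta>1/2$, $k\log p=o(n)$
and $\liminf x_{np}>\varphi(\beta)$, then $\beta(\psi^{HC},\Theta_k(r))\to0$.
\end{theorem}

Together these theorems give \eqref{rates} and \eqref{sharp}. The side
conditions $p=o(n^2)$ and $k\log p=o(n)$ hold automatically whenever the first
term of the corresponding minimum in \eqref{rates} is the smaller one.

\subsection{Detection boundary under unknown variance}

Let $P_{\theta,\sigma}$ be the law of $Z$ in \eqref{model}, and define
$$
\gamma^{un}(\psi,r)=\sup_{\sigma>0}E_{0,\sigma}\psi+
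\sup_{\sigma>0,\ \theta\in\Theta_k(r)}E_{\sigma\theta,\sigma}(1-\psi),\qquad
\gamma^{un}(r)=\inf_\psi\gamma^{un}(\psi,r).
$$

\begin{theorem}\label{TUN}
Assume {\bf A3} and $\beta>1/2$.
\begin{itemize}
\item[(i)] If $k\log p=o(n)$ and $\limsup x_{np}<\varphi(\beta)$, then
$\gamma^{un}(r)\to1$.
\item[(ii)] If $k\log(p)/n\to\infty$, then $\gamma^{un}(r)\to1$ for every fixed
$r>0$.
\item[(iii)] If $k\log p=o(n)$ and $\liminf x_{np}>\varphi(\beta)$, then
$\gamma^{un}(\psi^{HC},r)\to0$.
\end{itemize}
\end{theorem}

\section{Proofs of the lower bounds}

\subsection{The prior}\label{prior}

Let $d=\lfloor p/k\rfloor$ and $a=r\sqrt{n/k}$, so that $k/d\sim p^{1-2\beta}$
and $a^2=x_{np}^2\log p$. Take $k$ disjoint blocks of $d$ indices. Choose one
index uniformly in each block, independently, and call the resulting set $S$.
Given $S$, draw independent uniform signs $\e=(\e_j)_{j\in S}$. Put
$\theta_j=a\e_j/\sqrt n$ on $S$ and $\theta_j=0$ elsewhere. The law $\pi$ of
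$\theta$ is supported on $\Theta_k(r)$.

Let $\theta,\theta'$ be independent with law $\pi$, and write $E_\pi$ for the
expectation over both. The blocks contribute independently to
$n(\theta,\theta')$. Each contributes $a^2$ or $-a^2$ with probability $1/(2d)$
each, and $0$ otherwise. Hence
\begin{equation}\label{cosh}
E_\pi e^{n(\theta,\theta')}=\Big(1+\frac{\cosh(a^2)-1}{d}\Big)^k
\le\exp\Big(\frac kd(\cosh(a^2)-1)\Big).
\end{equation}
The overlap $s=\#\{j:\theta_j=\theta'_j\ne0\}$ is binomial $(k,1/(2d))$, and
$n(\theta,\theta')\le a^2s$. Since $E_\pi p^{cs}\le\exp(kp^c/d)$, we have
\begin{equation}\label{overlap}
E_\pi\,p^{(c+o(1))s}\le1+o(1)\qquad\text{for every fixed }c<2\beta-1.
\end{equation}
Throughout this section, $o(1)$ terms do not depend on $X$, $\theta$ or
$\theta'$.

\subsection{Study of the likelihood ratio}

The likelihood ratio $L_\theta=dP_\theta/dP_0=\exp\{(X\theta,Y)-\|X\theta\|^2/2\}$
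satisfies
\begin{equation}\label{product}
L_\theta L_{\theta'}=e^{(X\theta,X\theta')}L_{\theta+\theta'}.
\end{equation}
We use the second moment method in the following standard form.

\begin{lemma}\label{second}
For any weights $g_\theta(Z)\in[0,1]$,
$$
(1-\gamma(r))^2\le2E_\pi E_\theta(1-g_\theta)
+E_\pi E_0(g_\theta L_\theta\,g_{\theta'}L_{\theta'})-1.
$$
\end{lemma}

\begin{proof}
Let $L=E_\pi(g_\theta L_\theta)$. The total error of any test $\psi$ is at least
$E_0(\psi+(1-\psi)L)\ge1-E_0|L-1|$. Thus
$(1-\gamma(r))^2\le E_0(L-1)^2=2(1-E_0L)+E_0L^2-1$.
\end{proof}

The factor $e^{(X\theta,X\theta')}$ in \eqref{product} need not be integrable.
We therefore introduce the weight
$$
f_\theta(X)=e^{-m(\theta)/2}\,\ind\{\|X\theta\|_\infty\le1\},\qquad
m(\theta)=\sum_{i=1}^nE_X(X^{(i)},\theta)^4.
$$

\begin{lemma}\label{key}
Assume {\bf A1} and {\bf B}. For all $\theta,\theta'$,
\begin{equation}\label{compare}
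E_X\big(f_\theta f_{\theta'}e^{(X\theta,X\theta')}\big)\le e^{n(\theta,\theta')}.
\end{equation}
Moreover, $E_\pi E_X(1-f_\theta)\le\frac92Knr^4$.
\end{lemma}

\begin{proof}
The variables $w_i=(X^{(i)},\theta)(X^{(i)},\theta')$ are independent, with mean
$(\theta,\theta')$ and sum $(X\theta,X\theta')$. They satisfy
$\sum_iEw_i^2\le\bar m$, where $\bar m=(m(\theta)+m(\theta'))/2$. If
$f_\theta f_{\theta'}\ne0$, then $|w_i|\le1$ for all $i$. Since
$e^w\ind\{|w|\le1\}\le1+w+w^2$ for every real $w$, the left side of
\eqref{compare} is at most
$$
e^{-\bar m}\prod_{i=1}^n(1+Ew_i+Ew_i^2)
\le e^{-\bar m}\,e^{n(\theta,\theta')+\bar m}.
$$

By Markov's inequality,
$E_X(1-f_\theta)\le m(\theta)/2+P_X(\|X\theta\|_\infty>1)\le\frac32m(\theta)$.
The average of $(X^{(i)},\theta)^4$ over the signs $\e$ is at most
$3(\sum_j\theta_j^2X_{ij}^2)^2$. This has expectation at most $3Kr^4$, because
$EX_{ij}^2X_{il}^2\le K$. Hence $E_\pi m(\theta)\le3Knr^4$.
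\end{proof}

\subsection{Proof of Theorem \ref{TL}}\label{proofTL}

Apply Lemma \ref{second} with $g_\theta=f_\theta$. Given $X$, the factor
$L_{\theta+\theta'}$ in \eqref{product} has mean one under $P_0$. Lemma
\ref{key} and \eqref{cosh} therefore give the non-asymptotic bound
\begin{equation}\label{finite}
(1-\gamma(r))^2\le9Knr^4+\exp\Big(\frac kd(\cosh(a^2)-1)\Big)-1.
\end{equation}
By assumption, $nr^4\to0$. In case (a) we have $a^2=o(p^{\beta-1/2})$. Thus
$a\to0$ and $ka^4/d\to0$, and the right side of \eqref{finite} tends to zero.

In case (b), by passing to subsequences we may assume that
$x_{np}\to x<\varphi(\beta)$. If $x^2<2\beta-1$, then
$(k/d)\cosh(a^2)\le p^{1-2\beta+x^2+o(1)}\to0$, and \eqref{finite} again
suffices. This covers every $\beta\le3/4$. In the remaining case, $\beta>3/4$
and $\sqrt{2\beta-1}\le x<\sqrt2(1-\sqrt{1-\beta})$, so that
\begin{equation}\label{range}
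1/\sqrt2<x<\sqrt2,\qquad\kappa:=\tfrac12(\sqrt2-x)^2-(1-\beta)>0.
\end{equation}

Here we also truncate $Y$. For $\theta$ with support $S$ and signs $\e$, put
$H=X_S^TX_S/n-I_k$ and $z_j=\e_j(X_j,Y)/\sqrt n$. Given a sequence $\eta\to0$,
define
$$
\CD_\theta=\{\|H\|_{op}\le\eta,\ \|H\e\|_\infty\le\eta\},\qquad
\CA_\theta=\CD_\theta\cap\Big\{\max_{j\in S}z_j\le\sqrt{2\log p}\Big\}.
$$
We need the next lemma only for $\lambda=\tau=1$. The general case will be used
for unknown variance.

\begin{lemma}\label{tails}
Let $a/\sqrt{\log p}\to x$, with $x$ as in \eqref{range}, and let $\lambda\to1$
and $0<\tau\le1$. Fix $X$, and fix $\theta,\theta'$ in the support of $\pi$.
\begin{itemize}
\item[(i)] If $X\in\CD_\theta$ and $Y\sim\CN(X\theta,\tau^2I_n)$, then
$P(\CA_\theta^c)\le p^{-\kappa+o(1)}$.
\item[(ii)] If $Y\sim\CN(\lambda X(\theta+\theta'),\tau^2I_n)$, then
$P(\CA_\theta\cap\CA_{\theta'})\le p^{-((\sqrt2x-1)^2+o(1))s}$.
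\end{itemize}
\end{lemma}

\begin{proof}
On $\CD_\theta$ we have, for $j\in S$ and $J\subset S$,
\begin{equation}\label{meanvar}
\Big|\frac{\e_j(X_j,X\theta)}{\sqrt n}-a\Big|=a|(H\e)_j|\le\eta a,\qquad
\frac1n\Big\|\sum_{j\in J}\e_jX_j\Big\|^2\le(1+\eta)|J|.
\end{equation}
In (i), each $z_j$ is therefore Gaussian with mean $(x+o(1))\sqrt{\log p}$ and
variance at most $1+\eta$. The union bound and the inequality
$\Phi(-t)\le e^{-t^2/2}$, $t\ge0$, give
$P(\CA_\theta^c)\le kp^{-(\sqrt2-x)^2/2+o(1)}$.

In (ii), we may assume that $X\in\CD_\theta\cap\CD_{\theta'}$ and $s\ge1$. Let
$J=\{j:\theta_j=\theta_j'\ne0\}$. Apply \eqref{meanvar} to both $\theta$ and
$\theta'$. The Gaussian variable $\sum_{j\in J}z_j$ has mean
$s(2x+o(1))\sqrt{\log p}$ and variance at most $(1+\eta)s$. On $\CA_\theta$ it
does not exceed $s\sqrt{2\log p}$. Since $2x>\sqrt2$, this has probability at
most $p^{-((2x-\sqrt2)^2/2+o(1))s}$.
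\end{proof}

Because $x>0$, the assumption $nr^4\to0$ implies $k^2=o(n)$. Each entry of $H$
has mean zero and variance at most $K/n$, and the average of $\|H\e\|^2$ over
the signs is $\|H\|_F^2$. With $\eta=(k^2/n)^{1/4}$, Markov's inequality gives
$$
E_\pi P_X(\CD_\theta^c)\le\eta^{-2}E_\pi E_X\big(\|H\|_F^2+\|H\e\|^2\big)
\le2K\eta^2\to0.
$$
Now take $g_\theta=f_\theta\ind_{\CA_\theta}$. The last bound, Lemma \ref{key}
and Lemma \ref{tails}(i) show that $E_\pi E_\theta(1-g_\theta)\to0$. By
\eqref{product}, Lemma \ref{tails}(ii) and \eqref{compare},
\begin{align}
E_0(g_\theta L_\theta\,g_{\theta'}L_{\theta'})
&=E_X\Big(f_\theta f_{\theta'}e^{(X\theta,X\theta')}
P^X_{\theta+\theta'}(\CA_\theta\cap\CA_{\theta'})\Big)\nonumber\\
&\le p^{(x^2-(\sqrt2x-1)^2+o(1))s}=p^{(2\beta-1-2\kappa+o(1))s}.\label{last}
\end{align}
By \eqref{overlap}, the $E_\pi$-expectation of this is at most $1+o(1)$. Lemma
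\ref{second} gives $\gamma(r)\to1$. \qed

\subsection{Proof of Theorem \ref{TUN}(i) and (ii)}

As in \cite{ITV}, we choose the noise level so that $Y_i$ has variance one
under both hypotheses. Put $\sigma^2=1/(1+r^2)$ and $\rho=\sigma r$, so that
$\sigma^2+\rho^2=1$. Use the prior of Section \ref{prior} with radius $\rho$,
that is, with $a=\rho\sqrt{n/k}$. Write $P_0=P_{0,1}$ and, for $\theta$ in the
support of $\pi$, write $P_\theta=P_{\theta,\sigma}$ and
$L_\theta=dP_\theta/dP_0$. Since $\theta/\sigma\in\Theta_k(r)$, Lemma
\ref{second} holds for $\gamma^{un}(r)$ with the same proof.

The second moment is explicit (compare \cite{VV}). Let $h_l$ be the orthonormal
Hermite polynomials. A standard Gaussian pair $(U,V)$ with correlation $c$
satisfies $Eh_l(U)h_{l'}(V)=c^l\ind\{l=l'\}$. For $|c|<1$, its density with
respect to an independent pair is thus $\sum_{l\ge0}c^lh_l(u)h_l(v)$ (Mehler's
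formula). Hence row $i$ contributes the factor
$\sum_l\rho^lh_l((X^{(i)},\theta)/\rho)h_l(Y_i)$ to $L_\theta$, and
\begin{equation}\label{mehler}
E_0L_\theta L_{\theta'}=\Big(\sum_{l\ge0}(\theta,\theta')^l\Big)^n
=\Big(1+\frac{(\theta,\theta')}{1-(\theta,\theta')}\Big)^n
\le e^{a^2s/\sigma^2}=p^{x_{np}^2s}.
\end{equation}
We may again assume that $x_{np}\to x$. If $x^2<2\beta-1$, take $g_\theta=1$
and use \eqref{overlap}. This proves (ii), where $x=0$, and reduces (i) to the
range \eqref{range}.

In that case $r\to0$, so $\sigma\to1$ and $a/\sqrt{\log p}\to x$. Take
$g_\theta=\ind_{\CA_\theta}$. Completing the square shows that, under the
probability measure proportional to $L_\theta L_{\theta'}\,dP_0$, the law of
$Y$ given $X$ is
$$
\CN\Big(\frac{X(\theta+\theta')}{2-\sigma^2},\
\frac{\sigma^2}{2-\sigma^2}I_n\Big).
$$
So \eqref{mehler} and Lemma \ref{tails}(ii) give the same bound as
\eqref{last}. By Lemma \ref{tails}(i) with $\tau=\sigma$, it only remains to
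find $\eta\to0$ such that $P_X(\CD_\theta)\to1$. By symmetry, this probability
does not depend on $\theta$.

With probability at least $1-2e^{-t^2/2}$, all singular values of an
$n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of
$\sqrt n$ \cite[Theorem II.13]{DS}. Hence $\|H\|_{op}\to0$ in probability.
Conditioning on $X_j$ shows that $(H\e)_j-H_{jj}\e_j$ is $\|X_j\|\sqrt{k-1}/n$
times a standard normal variable. By the union bound,
$$
\|H\e\|_\infty\le\|H\|_{op}+O_P\big(\sqrt{k\log(p)/n}\big)=o_P(1).
$$
Any $\eta$ that tends to zero slowly enough will do. \qed

\section{Proofs of the upper bounds}

In this section $\nu^2=1+\|\theta\|^2$ is the variance of $Y_i$. For
$\|\theta\|\ge r$ we have $\nu^2/\|\theta\|^2\le1+r^{-2}$.

\subsection{Tests based on the statistics $t_0$ and $t_1$}

Let $C=K\vee3$. By {\bf A2} and {\bf B}, every linear combination $V$ of
$\xi_i,X_{i1},\dots,X_{ip}$ satisfies $EV^4\le C(EV^2)^2$.

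\medskip\noindent{\bf Type I errors.}
Under $P_0$, the statistic $t_0$ is asymptotically $\CN(0,1)$ by the central
limit theorem. For $t_1$ we use Theorem 1 of Hall \cite{Hall}, which is the
following statement. Let the $W_i$ be i.i.d., and let $Q=Q_n$ be a symmetric
kernel with $EQ(W_1,w)=0$ and $EQ^2(W_1,W_2)=1$. Put
$G(w,w')=EQ(W_1,w)Q(W_1,w')$. If $EG^2(W_1,W_2)+n^{-1}EQ^4(W_1,W_2)\to0$, then
$\binom n2^{-1/2}\sum_{i<l}Q(W_i,W_l)$ is asymptotically $\CN(0,1)$.

For $Q(w,w')=(w,w')/\sqrt p$ we have $G=Q/\sqrt p$, so $EG^2=1/p$. Also
$EQ^4=9E(p^{-1/2}\sum_jX_{1j}X_{2j})^4\le9C^2$, so the theorem applies.

\medskip\noindent{\bf Type II errors.}
Let $\|\theta\|\ge r$. We have $E_\theta t_0=\|\theta\|^2\sqrt{n/2}$ and
$\Var_\theta t_0\le C\nu^4/2$. Therefore
$$
\frac{\Var_\theta t_0}{(E_\theta t_0)^2}\le\frac{C(1+r^{-2})^2}{n}.
$$
The vectors $W_i$ have mean $\theta$. Their covariance matrix $\Sigma$ satisfies
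$\|\Sigma\|_{op}\le C\nu^2$, because the Cauchy--Schwarz inequality gives
$E_\theta Y_i^2(X^{(i)},u)^2\le C\nu^2$ for every unit vector $u$. In the
decomposition
$$
\sum_{i<l}(W_i,W_l)=\binom n2\|\theta\|^2+(n-1)\sum_i(W_i-\theta,\theta)
+\sum_{i<l}(W_i-\theta,W_l-\theta),
$$
all random summands are centered and uncorrelated. Hence
$E_\theta t_1\sim n\|\theta\|^2/\sqrt{2p}$ and
$$
\frac{\Var_\theta t_1}{(E_\theta t_1)^2}
=\frac{4\theta^T\Sigma\theta}{n\|\theta\|^4}
+\frac{2\tr\Sigma^2}{n(n-1)\|\theta\|^4}
\le\frac{4C(1+r^{-2})}{n}+\frac{2C^2p(1+r^{-2})^2}{n(n-1)}.
$$
Under the respective assumptions of Theorem \ref{TU}, each mean tends to
infinity and each ratio tends to zero, uniformly in $\theta$. Chebyshev's
inequality proves the theorem. \qed

\subsection{Higher Criticism tests}

The next lemma reduces the analysis to independent Gaussian coordinates.

\begin{lemma}\label{repr}
Assume {\bf A3}. Let $\zeta_0\sim\CN(0,1)$ be independent of $Z$, and put
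$R=\|Y\|/\nu-\zeta_0$. Under $P_\theta$,
$$
y=R\,\theta/\nu+\zeta,\qquad\text{where }\zeta\sim\CN(0,I_p).
$$
The law of $R$ does not depend on $\theta$, and $R/\sqrt n\to1$ in probability.
\end{lemma}

\begin{proof}
Given $Y$, the rows $X^{(i)}$ are independent Gaussian vectors with means
$Y_i\theta/\nu^2$ and covariance $I_p-\theta\theta^T/\nu^2$. So
$y-\|Y\|\theta/\nu^2$ is centered Gaussian with this covariance. Adding
$\zeta_0\theta/\nu$ gives a vector $\zeta$ with covariance $I_p$. Finally,
$\|Y\|^2/\nu^2$ has the $\chi^2_n$ law.
\end{proof}

The variables $R$ and $\zeta$ are in general dependent, but we will only use
their marginal laws.

\subsubsection{Type I errors}

Under $P_0$, Lemma \ref{repr} shows that the $q_j$ are independent and uniform
on $(0,1)$. Their empirical distribution function $F_p$ then satisfies
$$
\frac1{\sqrt{2\log\log p}}\ \sup_{0<t\le1/2}
\frac{\sqrt p\,(F_p(t)-t)}{\sqrt{t(1-t)}}\to1\quad\text{in probability};
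$$
see \cite[Chapter 16]{SW} and \cite{DJ}. The supremum is at least $t_{HC}$, so
$\alpha(\psi^{HC})\to0$.

\subsubsection{Type II errors}

Write $\varphi=\varphi(\beta)$, $\ell=\sqrt{\log p}$ and
$u=2\varphi\wedge\sqrt2$. Substituting each branch of \eqref{sharp} gives
\begin{equation}\label{exponent}
1-\beta-\tfrac12(u-\varphi)^2=\tfrac12-\tfrac14u^2=:\omega\ge0.
\end{equation}
Decreasing $r$ enlarges the alternative. We may thus assume that $x_{np}=x$ is
a constant in $(\varphi,u)$, and then $r\to0$. Fix constants $v,w$ with
$\varphi<w<v<x$. All limits below are uniform over $\theta\in\Theta_k(r)$.

Let $S$ be the support of $\theta$, and put
$\mu_j=v\sqrt k\,|\theta_j|/\|\theta\|$, so that $\sum_j\mu_j^2=v^2k$. Since
$\|\theta\|/\nu\ge r/\sqrt{1+r^2}$, the event $R\|\theta\|/\nu\ge v\sqrt k\,\ell$
has probability tending to one. On this event, Lemma \ref{repr} gives
\begin{equation}\label{dominate}
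|y_j|\ge\mu_j\ell+\sgn(\theta_j)\zeta_j\quad(j\in S),\qquad
y_j=\zeta_j\quad(j\notin S).
\end{equation}

For fixed $c>0$, let $N(c)=\#\{j:|y_j|>c\ell\}$ and
$q(c)=2\Phi(-c\ell)=p^{-c^2/2+o(1)}$. If $p$ is large and $N(c)>pq(c)$, then
$q_{(N(c))}\le q(c)\le1/2$. The term $j=N(c)$ in the definition of $t_{HC}$
then gives
\begin{equation}\label{count}
t_{HC}\ge\frac{N(c)-pq(c)}{\sqrt{pq(c)}}.
\end{equation}

\noindent{\bf Case 1: some $\mu_j\ge2$.}
By \eqref{dominate}, $N(\sqrt3)\ge1$ with probability tending to one. Then
\eqref{count} gives $t_{HC}\ge p^{1/4+o(1)}$.

\medskip\noindent{\bf Case 2: all $\mu_j<2$.}
The set $J=\{j:\mu_j\ge w\}$ satisfies $v^2k\le4|J|+w^2k$, so $|J|\asymp k$.
When \eqref{dominate} holds,
$$
N(u)\ge N':=\sum_{j\notin S}\ind\{|\zeta_j|>u\ell\}
+\sum_{j\in J}\ind\{\sgn(\theta_j)\zeta_j>(u-w)\ell\}.
$$
These indicators are independent. With $q=q(u)$ and $M=|J|\Phi(-(u-w)\ell)$, we
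have
$$
EN'\ge pq-kq+M,\qquad\Var N'\le pq+M.
$$
Since $k\le\sqrt p$, we have $kq\le\sqrt{pq}=p^{\omega+o(1)}$. Since
$\varphi<w<u$, identity \eqref{exponent} gives $M\ge p^{\omega+\delta}$ for some
fixed $\delta>0$ and all large $p$. Thus $kq=o(M)$ and $\Var N'=o(M^2)$. By
Chebyshev's inequality, $N'-pq\ge M/2$ with probability tending to one. Then
\eqref{count} gives $t_{HC}\ge p^{\delta+o(1)}$.

\medskip
In both cases the test rejects with probability tending to one, which proves
Theorem \ref{THC}. The vector $y$ does not change when $Y$ is divided by
$\sigma$, so Theorem \ref{TUN}(iii) follows as well. \qed

\end{document}
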